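# Linear Thompson Sampling Needs Its Full Inflation on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

The frequentist analysis of linear Thompson sampling (TS) inflates the posterior standard deviation by about $\sqrt d$, and the regret bound loses the same factor. Inflation is unnecessary on smooth, strongly convex arm sets, and the known counterexamples use arm sets built for the purpose. We settle the question for the hypercube. If the inflation falls short of $\sqrt d$ by a polylogarithmic factor, then with constant probability TS locks onto a wrong sign, and its regret is $K/\mathrm{poly}(d)$ for horizons $K$ up to $\exp(d^c)$. Consequently, the worst-case regret of optimally tuned TS on the hypercube is $\widetilde\Theta(d^{3/2}\sqrt K)$, although the minimax rate is $\widetilde\Theta(d\sqrt K)$. The hard instance is stationary, has a parameter in the unit ball, and has Gaussian noise with arm-dependent variance at most one. The proof follows the actual trajectory of TS and exhibits a symmetry-breaking instability driven by its own sampling bias.

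## 1 Introduction

Linear TS perturbs the ridge estimate and plays the arm that is best for the perturbed parameter. It needs one linear maximization per round, but its guarantee of $\widetilde O(d^{3/2}\sqrt K)$ is worse than that of UCB by $\sqrt d$. This factor is the inflation that makes the perturbation cover the whole confidence ellipsoid. In practice the inflation is usually dropped, and performance improves.

Kitamura, Liu and Szepesvári (2026) look for randomized algorithms that close this gap. Their experiments include inflated and uninflated TS on the unit ball and on the hypercube. On the ball, theory explains why the uninflated algorithm works (Abeille et al., 2025). On the hypercube, which they choose because exact UCB is expensive there, the measured dependence of TS on $d$ does not match the available bound, and the true dependence is left undetermined.

There is good reason to expect the hypercube to be harmless. It is a product of $d$ two-armed problems, and TS chooses each sign from the corresponding coordinate of its sample. We show that this expectation is wrong.

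- **TS fails below the $\sqrt d$ scale (Theorem 2).** With any inflation between $1$ and $\sqrt d/\mathrm{polylog}(K)$, TS can stop exploring a coordinate whose sign it has wrong. In particular, uninflated TS has no regret bound of the form $\mathrm{poly}(d)K^{1-\epsilon}$ on the hypercube.
- **The classical bound is tight (Corollary 5).** No choice of inflation improves on $d^{3/2}\sqrt K$ beyond logarithmic factors.

On a fixed hypercube, the environment cannot steer the design by choosing which arms are offered. The harmful design has to be produced by TS itself. Our proof therefore tracks the joint evolution of the estimate and the full Gram matrix from the first round to the last.

## 2 Related Work

Agrawal and Goyal (2013) and Abeille and Lazaric (2017) prove the $\widetilde O(d^{3/2}\sqrt K)$ bound for inflated TS. Kitamura et al. (2026) obtain the same rate by taking the absolute value of the perturbation. Without inflation, $\widetilde O(d\sqrt K)$ holds for Bayesian regret (Russo and Van Roy, 2014; Zhu et al., 2026). It also holds for frequentist regret on smooth, strongly convex sets (Abeille et al., 2025).

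Gopalan (2027) attains $O(d\sqrt K)$ on every fixed compact set with a modified sampler whose mean is frozen within stages. Freezing removes the within-stage feedback from estimate to design, which is the feedback our instance exploits.

The closest negative result is due to Hamidi and Bayati (2020), who show that insufficient inflation can cause linear regret for exponentially long. The idea that many small selection biases can add up to defeat TS is theirs. Their arm sets are designed to create this bias, and their example with fixed arms has a parameter of norm about $\sqrt d$. We know of no earlier result of this kind for the hypercube or any other standard arm set with a parameter in the unit ball.

The negative bias of adaptively sampled means is studied by Nie et al. (2018) and Shin et al. (2019). Lattimore (2023) shows that adaptive designs can bias regression by $\sqrt d$ standard errors.

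## 3 Preliminary

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and error terms are measured in it. We write $c,C$ for positive absolute constants that may change from line to line. Let $\Phi$ be the standard normal distribution function, and put
$$\Psi=2\Phi-1,\qquad g=1-\Psi^2 .$$
The sign of an $\mathcal N(z,1)$ variable has mean $\Psi(z)$ and variance $g(z)$.

### 3.1 Stochastic Linear Bandits

The arm set is $\mathcal A=\{\pm1\}^d/\sqrt d$. An *instance* consists of $\theta^\star$ with $\|\theta^\star\|\le1$ and a standard deviation $\sigma(\phi)\in[0,1]$ for each arm. Playing $\phi_k$ returns $r_k=\phi_k^\top\theta^\star+\varepsilon_k$, where $\varepsilon_k\sim\mathcal N(0,\sigma(\phi_k)^2)$ given the past and $\phi_k$. This is a special case of the usual 1-sub-Gaussian model. The regret is
$$\mathrm{Regret}(K)=\sum_{k\le K}\max_{\phi\in\mathcal A}(\phi-\phi_k)^\top\theta^\star .$$

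### 3.2 Thompson Sampling

Let $\Lambda_k=I+\sum_{i<k}\phi_i\phi_i^\top$ and $\hat\theta_k=\Lambda_k^{-1}\sum_{i<k}\phi_ir_i$. TS with inflation $\gamma$, written TS$(\gamma)$, plays
$$\phi_k\in\arg\max_{\phi\in\mathcal A}\ \phi^\top\big(\hat\theta_k+\gamma\Lambda_k^{-1/2}\xi_k\big),\qquad \xi_k\sim\mathcal N(0,I).$$
The inflation may depend on $d$ and $K$. The choice $\gamma=1$ is TS-No-Inflation in Kitamura et al. (2026).

We use two facts about Gaussian signs, proved in Appendix A.

**Lemma 1.** Let $X\sim\mathcal N(z,\Gamma)$, where $\Gamma$ has unit diagonal, and let $a=\operatorname{sign}(X)$.

(a) For $i\ne j$,
$$\big|\operatorname{Cov}(a_i,a_j)-\Gamma_{ij}\Psi'(z_i)\Psi'(z_j)\big|\le\Gamma_{ij}^2\sqrt{g(z_i)g(z_j)},$$
and $\Psi'(z_j)^2\le g(z_j)$.

(b) If $X$ has $d-1$ coordinates and $\Gamma\preceq3I$, the fraction of minus signs is within $d^{-1/5}/2$ of its mean, except with probability $2\exp(-cd^{1/5})$.

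## 4 Failure below the $\sqrt d$ Scale

**Theorem 2.** There are absolute constants $c_1,C_1>0$ such that the following holds. Let $d\ge C_1$ and
$$d^{102}\le K\le\exp(d^{c_1}),\qquad 1\le\gamma\le\sqrt d/(\ln K)^{C_1}.$$
Then there is an instance on which TS$(\gamma)$ has $\mathrm{Regret}(K)\ge K/d^{102}$ with probability at least $1/3$.

**Conventions.** Let $L=\ln K$ and $w=L^{C_0}$, for a large absolute constant $C_0$. Choose $c_1$ so that $w\le d^{1/10000}$, and take $C_1\ge36C_0$ large.

In this section and Appendix B, $\lesssim$ and $\widetilde O$ hide powers of $L$ whose exponents do not depend on $C_0$. These factors are therefore much smaller than $w$. A term is *negligible* if it is at most $d^{-1/3}$, and $o(1)$ refers to $d\to\infty$. Set
$$n=d^{100},\qquad T=w^{72},\qquad T_1=T+w^{40},\qquad R=w^{36}/\sqrt d .$$

**Rescaling.** Let $a_k=\sqrt d\,\phi_k$ and $\vartheta=\sqrt{n/d}\,\theta^\star/\gamma$. Round $k$ starts at time $t=(k-1+d)/n$ and lasts $1/n$. Put
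$$H_t=\frac1n\Big(dI+\sum_{i<k}a_ia_i^\top\Big),\qquad \Sigma_t=H_t^{-1},\qquad \mathcal S_t=\frac1{\gamma\sqrt n}\sum_{i<k}a_i\varepsilon_i .$$
The diagonal entries of $H_t$ equal $t$, and TS plays
$$a=\operatorname{sign}(X),\qquad X\sim\mathcal N(\vartheta+e_t,\Sigma_t),\qquad e_t=\Sigma_t(\mathcal S_t-d\vartheta/n).\tag{1}$$

We extend these processes as constants within each round. Let $\mathbb E_t$ be the expectation given the past. Let $\Gamma_t$ be the correlation matrix of $\Sigma_t$, and define
$$z_{t,j}=(\vartheta_j+e_{t,j})/\sqrt{\Sigma_{t,jj}},\qquad \mu_{t,j}=\Psi(z_{t,j}).$$

**A reference curve.** Let $v$ solve $\dot v_t=g(\sqrt{v_t})$ with $v_0=0$. Write $\bar z_t=\sqrt{v_t}$, $g_t=g(\bar z_t)$ and $p_t=\Phi(-\bar z_t)$.

As $z\to\infty$, we have $-g'(z)\sim zg(z)$ and $\Psi'(z)\sim zg(z)/2$. Since $t=\int_0^{\bar z_t}2z\,dz/g(z)$, l'Hôpital's rule gives, as $t\to\infty$,
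$$g_t\sim 2/t,\qquad v_t\sim2\ln t,\qquad -\dot p_t\sim1/(2t^2).\tag{2}$$

**The instance.** Number the coordinates $0,\dots,m$, where $m=d-1$, and let $G=\{1,\dots,m\}$. Take
$$\vartheta_0=d^{-52},\qquad \vartheta_j=1\quad(j\in G).$$
An arm is *noisy* if its fraction of minus signs in $G$ lies in $[p_{T+3w^{40}/4},\,p_{T+w^{40}/4}]$. Noisy arms have $\sigma=\gamma R\le1$, and all other arms have $\sigma=0$. Also $\|\theta^\star\|\le\gamma d/\sqrt n\le1$.

### 4.1 Properties of the Instance

**Remark (Mechanism).** By time $T$, TS has nearly learned the signs in $G$. It then passes through the noisy arms, and each coordinate of $G$ acquires a tiny estimation error.

Underestimated coordinates are flipped more often afterwards. The fitted model therefore overpredicts the rewards of these rounds, and least squares compensates by lowering the fitted value of the all-plus pattern.

Coordinate $0$ now faces two arms that both look worse than they are. Playing one of them dilutes its bias, while the other keeps its bias. Once the flips in $G$ have thinned out, whichever sign is slightly ahead takes over.

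**Remark (Scope).** The noise variance depends on the arm, as the sub-Gaussian model allows. We do not prove the theorem for constant variance. The exponents are not optimized, and the result makes no prediction for the small dimensions used in experiments.

### 4.2 Regret Analysis

*Proof of Theorem 2.* We show that TS stays symmetric in $G$ until time $T$ (Step 1), and we compute its response to the noise (Steps 2 and 3). We then show that coordinate $0$ breaks its symmetry (Step 4) and never recovers (Step 5).

#### Step 1. The noiseless phase

Replace $\vartheta_0$ by $0$ in (1) for all $t\le4T$. This moves the mean by at most $\vartheta_0\sqrt t$ in the $H_t$-norm. By the chain rule, the Kullback–Leibler divergence between the two laws of the actions and noises is $O(nT^2\vartheta_0^2)=o(1)$. It therefore suffices to analyze the modified process. Up to time $4T$, its law is invariant under negating coordinate $0$.

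On $\mathbb R^G$, let $u=\mathbf 1/\sqrt m$ and $\Pi=I-uu^\top$.

**Lemma 3.** With probability $1-o(1)$, no noisy arm is played before time $T$, and
$$H_T=\operatorname{diag}\big(T,\ \beta uu^\top+\alpha\Pi\big)+O(d^{-40}),$$
where $|\alpha-v_T|\le d^{-9/10}$ and $\beta=mT-(m-1)\alpha$.

The proof is in Appendix B. We work on this event from now on.

#### Step 2. Induction hypotheses and concentration

Split an action and an error vector as
$$b=\Pi a_G,\quad \bar a=\mathbf 1^\top a_G/m,\qquad x=\Pi e_G,\quad \bar e=\mathbf 1^\top e_G .$$
Then $a^\top e=b^\top x+\bar a\bar e+a_0e_0$ and $e_G=x+\bar e\mathbf 1/m$.

In the features $(b,\bar a,a_0)$, write the Gram matrix and the noise sum as
$$\begin{pmatrix}B&U\\U^\top&W\end{pmatrix}\qquad\text{and}\qquad(S_t,\bar N_t,N_t).$$
Here $B$ acts on $u^\perp$. The columns $U_1,U_0$ of $U$, and the indices $1,0$ of the $2\times2$ matrix $W$, refer to $\bar a$ and $a_0$ respectively. Up to a ridge term of size $O(d^{-90})$, the normal equations are
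$$Bx+U\binom{\bar e}{e_0}=S_t,\qquad U^\top x+W\binom{\bar e}{e_0}=\binom{\bar N_t}{N_t}.\tag{3}$$

Define
$$\psi_t=\frac{g_t}{g_T\bar z_t},\qquad f_t=\Psi'(\bar z_t)\psi_t,\qquad \tau_t=\frac1t\int_T^t\mu_{r,0}\,dr .$$
By (2), $f_t=(1+o(1))T/t^2$ for $t\ge T$, and $f$ is decreasing.

To measure the asymmetry in coordinate $0$, put
$$\omega_t=d^{-10}+\frac1T\int_T^t|\mu_{r,0}|\,dr\quad(t\le4T),\qquad \omega_t=4\quad(t>4T).$$
Let $N=N_{T_1}$. We prove the following for all $t\ge T$, by induction over rounds.

- **(H0)** $\|S_t\|\le2w^{20}$, and $\|S_t\|_\infty,|N_t|,|\bar N_t|\le d^{-2/5}$.
- **(H1)** $\|z_{t,G}-\bar z_t\mathbf 1-\psi_tS_t\|\le w^{-11}$.
- **(H2)** $\|\Gamma_{t,GG}-\Pi\|\le w^{-31}$.
- **(H3)** If $t\le4T$, then $\|\Gamma_{t,G0}\|\le w^{-15}\omega_t$. If $t>4T$, then $\operatorname{sign}(N)\,z_{t,0}\ge w$.

*One-round moments.* Let $\delta=z_{t,G}-\bar z_t\mathbf 1$. By (H0) and (H1),
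$$\|\delta\|\lesssim w^{20},\qquad \|\delta\|_\infty\lesssim w^{-11},\qquad \|\delta\|_4^2\lesssim w^{-22}.$$
Within this distance of $\bar z_t$, the functions $g$ and $1-\Psi$ and their first two derivatives are $\widetilde O(1/t)$. Taylor expansion and Lemma 1(a) give
$$\begin{aligned}
\Pi\mu_{t,G}&=f_tS_t+\widetilde O(w^{-11}/t),\qquad \max_{j\in G}(1-\mu_{t,j})\lesssim1/t,\\
\operatorname{Cov}_t(a_G)&=\operatorname{diag}(g(z_{t,j}))_{j\in G}+\widetilde O(w^{-62}/t),\\
\|\operatorname{Cov}_t(a_G,a_0)\|&\lesssim w^6\omega_t/t .
\end{aligned}\tag{4}$$

In the second line, the linear term of Lemma 1(a) contributes $\widetilde O(t^{-2})$. The remainder contributes $\widetilde O(t^{-1})(\sum_{i\ne j}\Gamma_{ij}^4)^{1/2}$, which is bounded using (H2).

In the third line, for $t\le4T$, the two contributions are $\widetilde O(w^{-15}\omega_t/t)$ and $\widetilde O(w^{-30}\omega_t/\sqrt t)$. For $t>4T$ we use $g(z_{t,0})\le K^{-10}$ instead.

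*Concentration.* Stop the process at the first failure of a hypothesis. The following three statements hold for the stopped process with probability $1-o(1)$.

First, $\operatorname{Var}_t(a_ia_j)\le2g(z_{t,i})+2g(z_{t,j})$. Each entry of $H_t$ therefore has total conditional variance $\widetilde O(T/n)$. Freedman's inequality gives, for all $t\ge T$,
$$H_t=H_T+\int_T^t\mathbb E_r[aa^\top]\,dr+O(d^{-40}).\tag{5}$$

Second, by Lemma 1(b), the fraction of minus signs in $G$ is within $d^{-1/5}$ of $p_t$ in every round. By (2), all noisy rounds then lie in $[T,T_1]$. Their total duration is $(1+O(d^{-1/6}))\ell$, where $\ell=w^{40}/2$. In particular, $S_t$, $N_t$ and $\bar N_t$ are constant after $T_1$. We write $S=S_{T_1}$.

Third, we control the size of the noise.

- Gaussian maximal inequalities give $\|S_t\|_\infty,|N_t|,|\bar N_t|\le LR\sqrt\ell\le d^{-2/5}$.
- A noisy arm has $\|b\|^2=(2+o(1))m/T$. The sum of the squared norms of the increments of $S_t$ is therefore $(1+o(1))R^2\ell\cdot2m/T=(1+o(1))w^{40}$.
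- The remaining part of $\|S_t\|^2$ is a martingale. By (4), $\mathbb E_t[bb^\top]\preceq\widetilde O(1/t)I$, so its variance is $\widetilde O(w^{80}/d)$. By Doob's inequality it is negligible.
- The increments of $N_t$ in successive noisy rounds are i.i.d. Gaussian, and the number of these rounds is fixed up to a factor $1+O(d^{-1/6})$. Hence $|N|\ge R\sqrt\ell/L$.

Thus (H0) is never the first hypothesis to fail. If the process reaches $T_1$, then with $\kappa=|N|/\sqrt T$,
$$\|S\|^2=(1+o(1))w^{40},\qquad d^{-1/2}\le\kappa\le d^{-2/5},\qquad \max_t\big(|N_t|+|\bar N_t|\big)\lesssim\kappa\sqrt T.\tag{6}$$

#### Step 3. The response of the coordinates in $G$

Assume the hypotheses in all rounds before $t$. Let $V$ be the diagonal matrix with entries
$$V_j=v_T+\int_T^tg(z_{r,j})\,dr,\qquad j\in G.$$
Since $\int_T^tdr/r\lesssim1$, the vector $(V_j-v_t)_j$ satisfies the same three bounds as $\delta$. Integrating (4) in (5), starting from Lemma 3, gives
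$$\begin{aligned}
B&=\Pi V\Pi+\widetilde O(w^{-32}),\\
U_1&=\int_T^tf_rS_r\,dr+\widetilde O(w^{-11}),\\
U_0&=\int_T^t\mu_{r,0}f_rS_r\,dr+\widetilde O(w^6\omega_t),\\
W_{11}&=t+\widetilde O(1),\qquad W_{10}=t\tau_t+\widetilde O(\omega_t),\qquad W_{00}=t .
\end{aligned}\tag{7}$$
The largest error in $B$ is $\int_T^t\|\Pi\mu_{r,G}\|^2dr\lesssim w^{40}/T$.

It follows that $\|U\|\lesssim w^{20}$ and $\|U_0\|\lesssim w^{20}\omega_t$. Also $W\succeq(T/2)I$, because $t(1\pm\tau_t)\ge T$.

The Schur complement $\tilde B=B-UW^{-1}U^\top$ therefore equals $\Pi V\Pi+\widetilde O(w^{-32})$. On $u^\perp$, the inverse of $\Pi V\Pi$ is
$$V^{-1}-\frac{V^{-1}uu^\top V^{-1}}{u^\top V^{-1}u},$$
and $V^{-1}u-u/v_t$ is negligible. The term $\bar e\mathbf 1/m$ contributes negligibly to both $e_G$ and $\Sigma_{t,GG}$. Block inversion and (3) yield
$$\Sigma_{t,GG}=V^{-1}-uu^\top/v_t+\widetilde O(w^{-32}),\qquad x=S_t/v_t+\widetilde O(w^{-12}).\tag{8}$$
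For $x$, we used that $V^{-1}S_t-S_t/v_t$ is negligible, by the bound on $\|S_t\|_\infty$.

*Hypothesis (H2).* Normalizing the first identity in (8) proves (H2), with the better error $\widetilde O(w^{-32})$.

*Hypothesis (H1).* Put $\eta_t=S_t+\frac12(V_j-v_t)_j$. Expanding $z_{t,j}=(1+e_{t,j})/\sqrt{\Sigma_{t,jj}}$ with (8) gives
$$\delta=\eta_t/\bar z_t+\widetilde O(w^{-12}).$$
The same identity holds at all earlier times. Since $\dot g_t/g_t=g'(\bar z_t)/(2\bar z_t)$,
$$\frac{d}{dt}(\eta_t-S_t)=\tfrac12g'(\bar z_t)\,\delta+\widetilde O(w^{-22}/t)=\frac{\dot g_t}{g_t}\eta_t+\widetilde O(w^{-12}/t).$$
As $g_t$ is decreasing, solving this equation gives
$$\eta_t=g_t\int_T^t\frac{dS_r}{g_r}+\widetilde O(w^{-12})=\frac{g_t}{g_T}S_t+\widetilde O(w^{-12}).$$
The last step is integration by parts: $S_r$ changes only on $[T,T_1]$, where $g_T/g_r$ is monotone and equals $1+\widetilde O(w^{-32})$. This proves (H1), with the better error $\widetilde O(w^{-12})$.

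*Hypothesis (H3) for $t\le4T$.* In this range $|\tau_t|\le\min\{3/4,\omega_t\}$, so $|(W^{-1})_{10}|\lesssim\omega_t/T$. The remaining blocks of the inverse Gram matrix are
$$-\tilde B^{-1}UW^{-1}\qquad\text{and}\qquad W^{-1}+W^{-1}U^\top\tilde B^{-1}UW^{-1}.$$
Hence
$$\|\Sigma_{t,G0}\|\lesssim\frac{w^{20}\omega_t}{T},\qquad \Sigma_{t,00}=\frac{1+\widetilde O(w^{-32})}{t(1-\tau_t^2)}.\tag{9}$$
This gives $\|\Gamma_{t,G0}\|\lesssim w^{-16}\omega_t$, which proves (H3). All four hypotheses therefore hold up to time $4T$.

#### Step 4. Coordinate 0 breaks its symmetry

Assume $N>0$; the other case is its mirror image. For $t\le4T$, the second equation in (3) gives, up to the ridge term,
$$e_{t,0}=\frac{N_t-U_0^\top x-(W_{10}/W_{11})(\bar N_t-U_1^\top x)}{t-W_{10}^2/W_{11}}.\tag{10}$$
By (6)–(9), this implies $|\mu_{t,0}|\le|z_{t,0}|\lesssim\kappa+w^4\omega_t$. Integrating over $[T,T_1]$ gives $\omega_{T_1}\lesssim w^{-32}\kappa$.

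For $t\ge T_1$, define
$$J_t=\|S\|^2\int_T^t(\tau_t-\mu_{r,0})f_r\,dr,\qquad A_t=\frac1{\sqrt{t(1-\tau_t^2)}},\qquad y_t=A_t\Big(N+\frac{J_t}{v_t}\Big).$$
Equations (7) and (8) give
$$\begin{aligned}
U_1^\top x&=\frac{\|S\|^2}{v_t}\int_T^tf_r\,dr+\widetilde O(w^9),\\
U_0^\top x&=\frac{\|S\|^2}{v_t}\int_T^t\mu_{r,0}f_r\,dr+\widetilde O(w^{26}\omega_t+w^{40}\omega_{T_1}).
\end{aligned}\tag{11}$$
Substituting in (10), and using (9) and $\sqrt T=w^{36}$, we obtain
$$z_{t,0}=y_t+\widetilde O\big(w^{-10}(\kappa+\omega_t)\big),\qquad T_1\le t\le4T.\tag{12}$$
The error in (12) is proportional to the asymmetry already present. This allows us to follow the growth of a seed as small as $\kappa$.

Let $\partial=t\,d/dt$. Direct differentiation gives
$$\partial\tau=\mu_0-\tau,\qquad \partial y=\Theta_t(\mu_0-\tau)+\frac{tg_t}{v_t}A_tN+O(|y|),\tag{13}$$
where
$$\Theta_t=\frac{A_t\|S\|^2}{v_t}\Delta_t,\qquad \Delta_t=\int_T^tf_r\,dr-tf_t .$$

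We have $\Delta_t=1-2T/t+o(1)$. Differentiating the definition of $f$ gives $-\dot f_t/f_t=(2+o(1))/t$, so $\dot\Delta_t=-t\dot f_t$ is of order $1/T$. Thus $\Delta$ has a single zero, at $t_c=(2+o(1))T$. Put $Z=w^4/v_T$, which lies in $[w^4/L,w^4]$. Then $\Theta_t$ is within absolute constant factors of $Z(t-t_c)/T$.

Set $\zeta=\Psi(y)-\tau$. While $|y|\le2$, we have $|y|\le C(|\zeta|+\omega)$. Equations (12) and (13) then give
$$\partial\zeta=\lambda_t\zeta+q_t,\qquad \lambda_t=\Psi'(y)\Theta_t+O(1),\qquad \frac{c\kappa}{L}-C\omega_t\le q_t\le C(\kappa+\omega_t).\tag{14}$$
The bound on $\omega_{T_1}$ gives $c\kappa\le\zeta_{T_1}\le C\kappa$. We follow the solution through three regimes.

*Up to time $t_a=t_c+T/\sqrt Z$.* Suppose for the moment that $\omega_t\le\kappa/w$ and $|y|\le2$. Then $c\kappa/L\le q_t\le C\kappa$. We have $\lambda_t\le-c\sqrt Z$ before $t_c-T/\sqrt Z$, and $|\lambda_t|\le C\sqrt Z$ from then until $t_a$. Variation of constants gives
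$$0\le\zeta_t\le C\kappa\big(e^{-c\sqrt Z(t-T_1)/T}+Z^{-1/2}\big).$$
By (12), $|\mu_0|\le\zeta+2\omega+w^{-9}\kappa$. Gronwall's inequality now gives $\omega_t\le C\kappa/\sqrt Z$, and hence $|y|\le C\kappa$. Both provisional bounds are strictly improved, so they hold until $t_a$.

Integrating (14) over $[t_c,t_a]$ yields
$$\zeta_{t_a}\ge\frac{c\kappa}{L\sqrt Z}\ge\max\Big\{\frac{\omega_{t_a}}w,\ w^{-9}\kappa\Big\}.$$

*From $t_a$ until $|y|=2$.* As long as $\zeta\ge\max\{\omega/w,\ w^{-9}\kappa\}$,
$$\partial\zeta\ge(c\sqrt Z-Cw)\zeta\ge c\sqrt Z\,\zeta,\qquad \partial\omega\le4|\mu_0|\le Cw\zeta .$$
These inequalities preserve that condition. So $\zeta$ grows at least like $(t/t_a)^{c\sqrt Z}$, from a value larger than $1/d$. Since $\zeta\le2$ and $\sqrt Z\gg\ln d$, the quantity $|y|$ reaches $2$ before time $3T$. At that moment $\Psi(y)>\tau\ge-3/4$, so $y=+2$.

*After $y=2$.* Whenever $y\ge2$, we have $\mu_0-\tau\ge\Psi(2)-3/4-o(1)\ge1/5$. By (13), $\partial y\ge\Theta_t/5-Cy$, so $y$ stays at least $2$. On $[3T,4T]$ we have $\Theta_t\ge cZ$. Therefore
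$$y_{4T}\ge cZ,\qquad\text{and hence}\qquad J_{4T}\ge c\|S\|^2.\tag{15}$$

#### Step 5. The abandoned sign is never tried again

Define
$$\rho_\pm(t)=\frac{\int_T^t(1\pm\mu_{r,0})f_r\,dr}{t(1\pm\tau_t)}.$$
If we set $f_r=\mu_{r,0}=0$ for $r<T$, these are averages of $f$ over $[0,t]$ with weights $1\pm\mu_{r,0}$. A direct calculation gives
$$\rho_-(t)-\rho_+(t)=2A_t^2J_t/\|S\|^2 .$$
By (15), this difference is at least $c/T$ at time $4T$.

The unweighted average of $f$ is a convex combination of $\rho_-$ and $\rho_+$. Consequently,
$$\rho_-(4T)\ge\frac1{4T}\int_T^{4T}f_r\,dr=\frac{3+o(1)}{16T},\qquad\text{whereas}\qquad f_{4T}=\frac{1+o(1)}{16T}.$$

Now let $t>4T$, and assume the hypotheses in all earlier rounds. Step 3 gives (H1) and (H2) at time $t$, so it remains to prove (H3).

After time $4T$ we have $1-\mu_{r,0}\le K^{-10}$. Thus $\rho_-$ has changed negligibly, while $\rho_+(t)\le\max\{\rho_+(4T),f_{4T}\}$. Hence $\rho_-(t)-\rho_+(t)\ge c/T$.

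By (7), $W^{-1}$ is within $\widetilde O(T^{-2})$ of the inverse of $t\left(\begin{smallmatrix}1&\tau_t\\\tau_t&1\end{smallmatrix}\right)$. Equation (11) remains valid, so (3) gives
$$e_{t,0}=\frac{\|S\|^2}{2v_t}\big(\rho_-(t)-\rho_+(t)\big)+\widetilde O\Big(\frac{w^{26}}T\Big)\ge\frac{c\,w^{40}}{LT}.$$
The true value $\vartheta_0$ is negligible in comparison, and $\Sigma_{t,00}\le\Sigma_{T,00}\le2/T$. Therefore $z_{t,0}\ge cw^4/L\ge w$. This proves (H3) and completes the induction.

By a union bound, with probability $1-o(1)$, every action after time $4T$ has $a_0=\operatorname{sign}(N)$. By the symmetry noted in Step 1, $N<0$ with probability $1/2-o(1)$.

On both events, each round after time $4T$ costs at least $2\gamma\vartheta_0/\sqrt n\ge2d^{-102}$. There are at most $4Tn\le K/2$ earlier rounds, so the regret is at least $K/d^{102}$. $\square$

## 5 Optimally Tuned Thompson Sampling

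Theorem 2 rules out small inflation. Large inflation is costly for the familiar reason that it explores too much.

**Proposition 4.** Let $K\ge d^3$ and $\gamma>0$. There is an instance on which TS$(\gamma)$ satisfies
$$\mathbb E\,\mathrm{Regret}(K)\ge\Phi(-2)\min\{\gamma,\sqrt d\}\,d\sqrt K .$$

*Proof.* Use the rescaling of Section 4 with $n=4K\max\{1,\gamma^2/d\}$. Let $\vartheta$ be the all-ones vector and let there be no noise. Then $\|\theta^\star\|=\gamma d/\sqrt n\le1$, and every round has $t\le1$.

We have $\Sigma_{t,jj}\ge1/H_{t,jj}\ge1$. Since $H_t\succeq(d/n)I$, equation (1) gives
$$|e_{t,j}|/\sqrt{\Sigma_{t,jj}}\le(e_t^\top H_te_t)^{1/2}\le d/\sqrt n\le1 .$$
So $z_{t,j}\le2$, and each sign is wrong with probability at least $\Phi(-2)$ in every round. Each wrong sign costs $2\gamma/\sqrt n$. $\square$

**Corollary 5.** Let $d\ge C_1$ and $d^{208}\le K\le\exp(d^{c_1})$. On the hypercube,
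$$\inf_{\gamma\ge1}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Regret}(K)=\widetilde\Theta\big(d^{3/2}\sqrt K\big),$$
where $\widetilde\Theta$ hides powers of $\ln K$.

*Proof.* If $\gamma\le\sqrt d/(\ln K)^{C_1}$, Theorem 2 gives expected regret at least $K/(3d^{102})\ge d^{3/2}\sqrt K$. Otherwise, Proposition 4 gives at least $c\,d^{3/2}\sqrt K/(\ln K)^{C_1}$.

For the upper bound, Agrawal and Goyal (2013) prove that a suitable $\gamma=\widetilde\Theta(\sqrt d)$ has regret $\widetilde O(d^{3/2}\sqrt K)$ whenever the arms and the parameter lie in the unit ball and the noise is 1-sub-Gaussian. $\square$

## 6 Conclusion

On the hypercube, the factor $\sqrt d$ between the bounds for TS and UCB belongs to the algorithm itself. Lowering the scale of the perturbation cannot remove it, because TS then fails altogether. In particular, the guarantee for uninflated TS on smooth, strongly convex sets does not extend to products of intervals.

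Two questions remain. The first is whether TS also fails when all arms have the same noise variance. An answer would require controlling the early phase, in which many signs are uncertain and the errors interact strongly. The second is whether the absolute and ensemble variants of Kitamura et al. (2026) share the instability on the hypercube. Their selected perturbations are not Gaussian, so our proof does not cover them.

## A Useful Lemmas

*Proof of Lemma 1.* (a) Expand $\xi\mapsto\operatorname{sign}(z+\xi)$ in orthonormal Hermite polynomials, with coefficients $h_r(z)$. Then $h_1(z)=\Psi'(z)$ and $\sum_{r\ge1}h_r(z)^2=g(z)$. By Mehler's formula, the covariance is $\sum_{r\ge1}\Gamma_{ij}^rh_r(z_i)h_r(z_j)$. Apply Cauchy–Schwarz to the terms with $r\ge2$.

(b) Let $\epsilon=d^{-1/5}/4$. Bound the indicator of $(-\infty,0)$ above and below by linear ramps of width $\epsilon$. This changes each expectation by at most $\epsilon$. The average of the ramps is a $C/(\epsilon\sqrt d)$-Lipschitz function of a standard Gaussian vector. It therefore deviates from its mean by $\epsilon$ in a given direction with probability at most $\exp(-c\epsilon^4d)$. $\square$

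We also need the function
$$\chi(z,z',\varrho)=\mathbb E[\operatorname{sign}(z+\xi)\operatorname{sign}(z'+\xi')],$$
where $\xi,\xi'$ are standard Gaussians with correlation $\varrho$. By Plackett's identity, $\partial\chi/\partial\varrho$ is four times their joint density at $(z,z')$, so it is positive. Also
$$\frac{\partial\chi}{\partial z}=\Psi'(z)\,\Psi\Big(\frac{z'-\varrho z}{\sqrt{1-\varrho^2}}\Big),$$
which is nonnegative when $z=z'\ge0$. All derivatives of $\chi$ of order at most two are bounded on $|\varrho|\le1/2$.

## B Proof of Lemma 3

Here $\vartheta=(0,\mathbf 1)$. We analyze the process with all noise removed and show that it avoids the noisy arms before time $T$. On that event it coincides with the process in the lemma.

**The first rounds.** Let $t_*=d^{-60}$. The mean in (1) has squared $H_t$-norm at most $d^2t$. Replacing it by zero up to time $t_*$ therefore costs a Kullback–Leibler divergence of at most $nt_*^2d^2=d^{-18}$.

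With mean zero, each action is uniform on the hypercube by sign symmetry. Hence, with probability $1-o(1)$, none of these first actions is noisy.

For $i=nt$, write $P_i=nH_t$. This matrix has diagonal entries $i$ and satisfies $P_i\succeq dI$. Put
$$D_i=-\ln\det(P_i/i)\ge0,\qquad h=\operatorname{tr}P_i^{-1},\qquad Q=a^\top P_i^{-1}a .$$
Then $Q\le\min\{1,dh\}$ and
$$D_{i+1}-D_i\le d/i-\ln(1+Q).$$
By the arcsine formula, each entry of $\mathbb E_t[aa^\top]$ has the sign of the corresponding entry of $P_i^{-1}$. Hence $\mathbb E_tQ\ge h$.

If $h\ge4d/i$, the conditional drift of $D_i$ is at most $d/i-h/2\le-h/4$. Otherwise it is at most $-(h-d/i)+8d^3/i^2$. Applying $1/s-1\ge-\ln s$ to the eigenvalues of $P_i/i$ gives $h-d/i\ge D_i/i$. In both cases,
$$\mathbb E_tD_{i+1}\le\Big(1-\frac1{4i}\Big)D_i+\frac{8d^3}{i^2}.$$
Since $D_d=0$, it follows that $\mathbb ED_i\le Cd^3i^{-1/4}$.

At $i=nt_*=d^{40}$, Markov's inequality gives $D_i\le d^{-6}/4$ with probability $1-o(1)$. Now $D_i$ is the sum of $s-1-\ln s$ over the eigenvalues $s$ of $P_i/i$, and $s-1-\ln s\ge\frac14\min\{(s-1)^2,1\}$. Therefore
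$$\|H_{t_*}-t_*I\|\le d^{-3}t_* .\tag{16}$$

**The symmetric trajectory.** Let $\mathcal F(H)=\mathbb E[aa^\top]$, where $a$ is the sign of an $\mathcal N(\vartheta,H^{-1})$ vector. Let $\bar H$ solve $d\bar H/dt=\mathcal F(\bar H)$ with $\bar H_{t_*}=t_*I$. By symmetry,
$$\bar H_t=\operatorname{diag}(t,\ \beta uu^\top+\alpha\Pi),\qquad \beta=mt-(m-1)\alpha .$$
The common off-diagonal entry in $G$ is $t-\alpha$. Its derivative is positive whenever it vanishes, so $\beta\ge\alpha$.

The common variance and correlation of the sample in $G$ are
$$s^2=\frac{m-1}{m\alpha}+\frac1{m\beta},\qquad \varrho=\frac{\alpha/\beta-1}{m-1+\alpha/\beta}\in\Big[-\frac1{m-1},0\Big].$$
While $\alpha\le L$, Lemma 1(a) gives
$$\dot\alpha=1-\chi(1/s,1/s,\varrho)=g(\sqrt\alpha)\,(1+O(L/d)).$$
Hence, for all $t\le T$, we have $\alpha_t=v_{t'}$ with $t'=t(1+O(L/d))$. In particular, $\alpha_t\ge t/(2T)$ and $|\alpha_T-v_T|\le d^{-9/10}$.

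**The linearization is dissipative.** We claim that $D\mathcal F(\bar H_t)$ is negative semidefinite on symmetric matrices $Y$ with zero diagonal. A perturbation $Y$ changes the covariance, to first order, by $\Sigma'=-\bar H^{-1}Y\bar H^{-1}$.

The space of such $Y$ is the orthogonal sum of the subspaces below. We check that $D\mathcal F$ acts on each as a nonpositive scalar, using the signs of the derivatives of $\chi$ from Appendix A. In the first three cases $Y$ is supported on $G\times G$, and row $0$ of $\mathcal F$ does not change.

1. *Constant off-diagonal entries.* Increasing them decreases $\alpha$ and increases $\beta$. This decreases $\varrho$. Because $\beta\ge\alpha$, it does not decrease $s^2$. The off-diagonal entries of $\mathcal F$ therefore do not increase.

2. *Zero row sums.* Here $\Sigma'=-Y/\alpha^2$. The variances do not change, and the correlations change by a negative multiple of $Y$.

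3. *$Y_{ij}=y_i+y_j$ for $i\ne j$, with $\sum_jy_j=0$.* Direct multiplication gives
$$\Sigma'_{jj}=\frac{2(m-2)}{m\alpha}\Big(\frac1\alpha-\frac1\beta\Big)y_j,\qquad \Sigma'_{ij}=-\Big(\frac2{m\alpha^2}+\frac{m-2}{m\alpha\beta}\Big)(y_i+y_j).$$
So $z_j$ changes by a nonpositive multiple of $y_j$. The correlation changes by $s^{-2}[\Sigma'_{ij}-\frac\varrho2(\Sigma'_{ii}+\Sigma'_{jj})]$. The coefficient of $y_i+y_j$ in the bracket is at most $-2/(m\alpha^2)+1/(m\alpha^2)<0$.

4. *$Y$ supported on row and column $0$, with $Y_{G0}$ parallel to $u$ or orthogonal to $u$.* Here $\Sigma'=-Y/(t\beta)$ or $\Sigma'=-Y/(t\alpha)$, respectively. Only the correlations with coordinate $0$ change, by a negative multiple of $Y$.

**Tracking the symmetric trajectory.** Let
$$M_t=H_t-H_{t_*}-\int_{t_*}^t\mathbb E_r[aa^\top]\,dr .$$
By Azuma's inequality, with probability $1-o(1)$, we have $\|M_t\|\le d^2\sqrt{t/n}$ on $[t_*,T]$. The matrix $Y_t=H_t-M_t-\bar H_t$ is absolutely continuous in $t$ and has zero diagonal.

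Within distance $t/d$ of $\bar H_t$, the first and second derivatives of $\mathcal F$ have norms at most $d^2/t$ and $d^2/t^2$. Indeed, the derivatives of each entry are $\widetilde O(1/\alpha)$ and $\widetilde O(1/\alpha^2)$, and $t/\alpha\le2T$.

The ridge term in (1) has $H_t$-norm at most $d^2/(n\sqrt t)$. By Pinsker's inequality, it changes $\mathbb E_t[aa^\top]$ by at most $d^4/\sqrt{nt}$. Combining these bounds with dissipativity gives
$$\frac d{dt}\|Y_t\|\le\frac{d^2\|Y_t\|^2}{t^2}+\frac{2d^4}{\sqrt{nt}} .$$

Starting from (16), this inequality preserves the bound
$$\|Y_t\|\le2d^{-3}t_*+5d^4\sqrt{t/n}.$$
To check this, note that under the bound the first term integrates to at most
$$8d^{-4}t_*+50d^{10}\ln(T/t_*)/n<d^{-3}t_*,$$
and the second to at most $4d^4\sqrt{t/n}$.

It follows that $\|H_t-\bar H_t\|\le3d^{-3}t$ on $[t_*,T]$, and that $\|H_T-\bar H_T\|\le d^{-40}$.

Finally, these bounds give $z_{t,j}=\bar z_t+O(d^{-1/2})$ for $j\in G$, and $\Gamma_{t,GG}\preceq3I$. By Lemma 1(b), with probability $1-o(1)$, the fraction of minus signs in $G$ is at least $p_T-d^{-1/5}$ throughout $[t_*,T)$. By (2), this lies above the noisy range. $\square$
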